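# Learnable Direction Sampling: Sharp Alignment Dynamics and Their Query Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-order methods save memory, but a random search direction captures only a $1/d$ share of the squared gradient norm. Parfenov et al. (2026) proposed learning the mean of the sampling distribution. Given exact policy gradients, they proved that the alignment with the gradient grows, and they obtained a dimension-free rate for a policy initialized along the gradient. From a random start, their rate still loses a factor $d$. We remove this loss for the same algorithm: any fixed stepsize $\gamma_x<1/L$ gives constant alignment after $O(\log d)$ iterations, and the rate of gradient descent from then on. We then drop the exact policy gradient and determine the best alignment that any method can sustain with $B$ scalar queries per iteration. For $3\le B\le d/200$, the optimal ratio of misalignment to alignment is $\Theta(\min\{\rho,\rho^2\})$, where $\rho=dL\gamma_x/B$. A method with $O(d)$ memory attains it and has a non-convex guarantee that uses function values only.

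## 1 Introduction

Fine-tuning a large model amounts to solving

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is non-convex and $d$ is very large. Zero-order (ZO) methods such as MeZO (Malladi et al., 2023) replace backpropagation with probes along random directions. This saves memory, but isotropic probes slow convergence by a factor $d$ (Nesterov and Spokoiny, 2017).

Parfenov et al. (2026) address the slowdown with Learnable Direction Sampling Descent (LDSD). It draws directions from $\mathcal N(\mu,\varepsilon^2I)$ and improves the policy $\mu$ by gradient ascent on the *alignment*, the squared cosine between the direction and $\nabla f$. Their main theorem shows that the expected alignment increases at each step.

Two problems remain. First, the admissible stepsize shrinks with the current alignment, so their dimension-free rate requires knowing the direction of $\nabla f(x^0)$. Second, the exact policy gradient is unavailable to a ZO method, and their analysis does not say what survives with finitely many probes. We resolve both problems.

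- **Global alignment dynamics.** We strengthen their main theorem and extend it to every $d\ge2$ and every $\varepsilon>0$ (Theorem 1). This gives geometric growth of the alignment and a dimension-free rate from a random start (Theorem 2, Corollary 1). The stepsize range, the noise scale and the length of the initial phase are sharp in the sense of Proposition 1.
- **Finitely many queries.** A policy learned from $K$ probes per iteration converges at the rate $O\big(\frac\Delta T(\frac1{\gamma_x}+\frac{dL}K)\big)$, where $\Delta$ is the initial gap (Theorems 3 and 4).
- **A matching lower bound.** Up to absolute constants, no randomized method sustains better alignment than this policy (Theorem 5, Corollary 2). The bound holds for arbitrarily long runs in a fixed dimension.

The table compares the guarantees for LDSD from a random policy. Ours hold with any fixed probability below one.

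| | Parfenov et al. (2026) | This paper |
|---|---|---|
| Stepsize $L\gamma_x$ | $O(1/d)$ | any constant in $(0,1)$ |
| Relative noise $\varepsilon/\lVert\mu\rVert$ | $O(d^{-2})$ | $O((d+\log T)^{-1/2})$ |
| Iterations to constant alignment | $O(d)$ | $O(\log d)$ |
| Subsequent rate | $O(dL\Delta/T)$ | $O(L\Delta/T)$ |

## 2 Related Work

### 2.1 Adaptive search directions

Besides LDSD, the closest method is History-PRGF (Meier et al., 2019; Cheng et al., 2021). It projects the gradient onto the span of the previous direction and several random ones. Cheng et al. derive a recursion for its alignment and prove rates for convex objectives, leaving the non-convex case open. The first bound in our Theorem 3(a) is their recursion. The second bound improves it quadratically near perfect alignment, and Theorem 3(b) settles the non-convex case.

Ryabchenko et al. (2026) treat non-convex problems with directional hints, which they use as control variates. Their rates depend on the quality of the hints along the trajectory, whereas we determine what quality can be learned. Our policy update combines such a control variate with the running gradient estimate of SEGA (Hanzely et al., 2018) and the rescaling step of History-PRGF.

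### 2.2 Lower bounds for exact scalar oracles

Xia and Yuan (2026) show that randomized methods need $\Omega(dn)$ exact function values to reach $\|\nabla f\|\le\zeta$, where $n=L\Delta/\zeta^2$, provided $d\gtrsim n\log n$. Theorem 5 concerns alignment instead. It also allows directional derivatives, places no upper limit on the horizon, and covers alignment close to one. Its first construction uses nested localization in the tradition of Nemirovski and Yudin (1983). Xia and Yuan also use nesting, and they also reduce oracle replies to linear measurements.

## 3 Algorithm and Analysis in the Directional Setup

### 3.1 Notation and Assumptions

Throughout, $d\ge2$, norms are Euclidean, and $\bar x=x/\|x\|$. Angles are taken between lines, so they lie in $[0,\pi/2]$ and satisfy the triangle inequality.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ has a minimizer $x^*$.

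We write $g^t=\nabla f(x^t)$, $\Delta=f(x^0)-f(x^*)$ and $\eta=L\gamma_x>0$. The $\sigma$-algebra $\mathcal F^{t-1}$ contains all randomness before iteration $t$.

### 3.2 Motivation

The directional step and its alignment are

$$x^{t+1}=x^t-\gamma_x\langle g^t,\bar v^t\rangle\bar v^t,\qquad C^t=\langle\bar g^t,\bar v^t\rangle^2,\tag{2}$$

with $C^t=1$ if $g^t=0$.

**Lemma 1.** *Let Assumption 1 hold and $\eta\le1$. Then*

$$f(x^{t+1})\le f(x^t)-\tfrac{\gamma_x}2C^t\|g^t\|^2.$$

*If $g^t,g^{t+1}\neq0$, the angle $\phi$ between them satisfies $\sin\phi\le\eta\sqrt{C^t}$.*

Both facts are elementary and underlie the analysis of Cheng et al. (2021). Parfenov et al. bound the rotation $\phi$ by $O(\eta)$, which forces small steps while the policy is poor. The factor $\sqrt{C^t}$ removes this restriction, because a poorly aligned step barely turns the gradient.

### 3.3 Theoretical Algorithm

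For a unit vector $a$, let $F_a(\mu)=\mathbb E\langle a,\bar v\rangle^2$ with $v\sim\mathcal N(\mu,\varepsilon^2I)$.

> **Algorithm 1: LDSD (Parfenov et al., 2026).** For $t=0,\dots,T-1$:
> 1. Draw $v^t\sim\mathcal N(\mu^t,\varepsilon^2I)$.
> 2. Set $\mu^{t+1}=\mu^t+\gamma_\mu^t\nabla F_{\bar g^t}(\mu^t)$.
> 3. Take the step (2).

The reward has a closed form.

**Lemma 2.** *Let $\mu\ne0$, $R=\|\mu\|^2/\varepsilon^2$, $N\sim\mathrm{Poisson}(R/2)$ and $\kappa(R)=\mathbb E\frac{2N}{d+2N}$. Then*

$$F_a(\mu)=\frac1d+\kappa(R)\Big(\langle a,\bar\mu\rangle^2-\frac1d\Big),\qquad\frac R{R+d+2}\le\kappa(R)\le\frac R{R+d}.$$

*The function $\kappa$ is increasing and concave, with $\kappa(0)=0$. The ratio $\omega=R\kappa'(R)/\kappa(R)$ satisfies $0\le\omega\le\min\{1,(d+2)/R\}$.*

Let $\beta^t$ be the angle between $\mu^t$ and $g^t$, and put

$$R^t=\|\mu^t\|^2/\varepsilon^2,\qquad\kappa^t=\kappa(R^t),\qquad A^t=\mathbb E[C^t\mid\mathcal F^{t-1}]=F_{\bar g^t}(\mu^t).$$

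In this section $\mu^0,g^0\ne0$. Both sequences stay nonzero under the stepsize conditions of the next theorem.

### 3.4 The dynamics of gradient alignment

**Theorem 1.** *Let Assumption 1 hold, $\varepsilon>0$, $\eta<1$ and $\beta^t<\pi/2$. Suppose $\theta:=2\kappa^t\gamma_\mu^t/\|\mu^t\|^2\in(0,1]$, as is the case whenever $0<\gamma_\mu^t\le\|\mu^t\|^2/2$. The following statements hold almost surely.*

*(a) If $\eta\sqrt{C^t}\le h\cos\beta^t$ for some $h\le1$, then*

$$\tan\beta^{t+1}\le\frac{\tan\beta^t+2\eta/\sqrt{1-\eta^2}}{1+\theta-h}.$$

*(b) If $\eta\le\frac\theta7\cos\beta^t\sin\beta^t$, then*

$$A^{t+1}\ge A^t+\gamma_\mu^t\left(\frac{\kappa^t\cos\beta^t\sin\beta^t}{3\|\mu^t\|}\right)^2.$$

To compare with Theorem 1 of Parfenov et al., write $c=\cos\beta^t$. They assume $d\ge16$, $\varepsilon\le d^{-3/2}c(1-c)\|\mu^t\|/480$ and $\eta\le c^2(1-c)^2/307200$. With $\gamma_\mu^t=\|\mu^t\|^2/640$, the value used in their rates, they obtain the increment $\gamma_\mu^t\big(c(1-c)/(24\|\mu^t\|)\big)^2$. These hypotheses give $\kappa^t\ge1/2$, and $\sin\beta^t\ge1-c$ always holds. So part (b) applies and yields a larger increment. Part (a) also covers constant stepsizes.

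**Intuition.** The policy update is a step of the power method for a matrix $YI+\theta\bar g\bar g^\top$ with $0\le Y\le1$. When $\cos\beta^t$ is small, the update multiplies it by about $1+\theta$. The rotation of the gradient takes back only about $\eta\cos\beta^t$. The policy therefore improves whenever $\eta<\theta$, however poor it is. As in analyses of the noisy power method (Hardt and Price, 2014), the tangent is the convenient quantity to track.

**Theorem 2.** *Let Assumption 1 hold, $\nu:=1-\eta>0$, $\gamma_\mu^t=\|\mu^t\|^2/2$, $\beta^0<\pi/2$ and $p\in(0,1)$. Suppose*

$$\frac{\|\mu^0\|^2}{\varepsilon^2}\ge\frac{8d}\nu+\frac{800\tan^2\beta^0}{\nu^3}\log\frac8p+\frac{13200}{\nu^5}\log\frac{4T}p.\tag{3}$$

*Then, with probability at least $1-p$, for all $t<T$,*

$$\tan\beta^t\le(1+\nu/2)^{-t}\tan\beta^0+4\eta\nu^{-3/2},\qquad C^t\ge\tfrac15\cos^2\beta^t.$$

### 3.5 Convergence Guarantees

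**Corollary 1.** *Let Assumptions 1 and 2 hold and $\gamma_\mu^t=\|\mu^t\|^2/2$.*

*(a) In the setting of Theorem 2, let $T>t_0:=\lceil3\nu^{-1}\log\max\{1,\tan\beta^0\}\rceil$. With probability at least $1-p$,*

$$\frac1{T-t_0}\sum_{t=t_0}^{T-1}\|g^t\|^2\le\frac{260\,\Delta}{\nu^3\gamma_x(T-t_0)}.$$

*A uniformly random direction $\bar\mu^0$ satisfies $\tan\beta^0\le\sqrt d/p$ with probability at least $1-p$.*

*(b) If $\beta^0\le\pi/4$, $\eta\le1/4$ and $R^0\ge3(d+2)$, then almost surely $A^t\ge3/8$ for all $t$, and $\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\le6\Delta/(\gamma_xT)$.*

Part (a) gives the right column of the table. Part (b) strengthens the warm-start result of Parfenov et al. (their Lemma 3), which needs collinear initialization, $\varepsilon=O(d^{-3/2}\|\mu\|)$ and $\eta<10^{-6}$.

**Proposition 1 (sharpness).**

*(a) Always $A^t\le(1+R^t)/d$. Constant alignment in high dimension therefore requires $\varepsilon=O(\|\mu^t\|/\sqrt d)$.*

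*(b) For every $\eta>1$ there are an $L$-smooth strongly convex quadratic and a start with $\beta^0=0$ such that, for any $\gamma_\mu^0\ge0$, $A^1\to0$ in probability as $\varepsilon\to0$.*

*(c) For $f(x)=Lx_1^2/2$ and the stepsizes of Theorem 1, $\tan\beta^{t+1}\ge\frac13\tan\beta^t$ whenever $\beta^t\ge\pi/4$. Reaching the angle $\pi/4$ thus takes at least $\log_3\tan\beta^0$ iterations.*

**Discussion.** These results count iterations. An exact policy gradient generically reveals the direction of $g^t$, so it carries far more information than one probe. From now on we charge for every scalar that the method observes.

## 4 Zero-order Framework

Let $\partial(x,w)$ be an oracle for $\langle\nabla f(x),w\rangle$, where $\|w\|=1$. Fix $K\ge1$ and put $q=K/(d+K+1)$.

> **Algorithm 2: direction learning with $K$ probes.** Choose any unit vector $\bar v^{-1}$. For $t=0,\dots,T-1$:
> 1. Rescale the policy: $\mu^t=\partial(x^t,\bar v^{t-1})\,\bar v^{t-1}$.
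> 2. Draw independent $z_1,\dots,z_K\sim\mathcal N(0,I)$ and set
> $$v^t=\mu^t+\frac qK\sum_{k=1}^K\big(\|z_k\|\,\partial(x^t,\bar z_k)-\langle\mu^t,z_k\rangle\big)z_k.$$
> If $v^t=0$, keep $\bar v^t=\bar v^{t-1}$.
> 3. Set $x^{t+1}=x^t-\gamma_x\,\partial(x^t,\bar v^t)\,\bar v^t$.

With an exact oracle, Step 2 is an antithetic REINFORCE step (Williams, 1992) for the reward $\langle g^t,v\rangle-\|v\|^2/2$. The maximum of this reward on a line is proportional to the alignment of that line. An iteration uses $K+2$ oracle calls and $O(d)$ memory for every $K$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\eta\le1$, and let the oracle be exact. Put $\varrho=2\eta/q$.*

*(a) For every $t\ge0$,*

$$\mathbb EC^t\ge\frac{1-(1-q)^{t+1}}{1+\varrho},\qquad\sqrt{1-\mathbb EC^t}\le(1-q)^{(t+1)/2}+\varrho.$$

*(b) For every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\le\frac{2\Delta}T\Big(\frac1{\gamma_x}+\frac{1-q}qL\Big).$$

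*Both parts also hold for History-PRGF with $K\le d-1$ random directions, with $q=K/(d-1)$.*

**Theorem 4.** *Let Assumptions 1 and 2 hold and $\eta\le1$. Run Algorithm 2 with $\partial(x,w)=(f(x+\tau w)-f(x))/\tau$, $\tau>0$, which takes $K+3$ function values per iteration. Then*

$$\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\le\frac{2\Delta}{\gamma_xT}+\frac{4(d+K+1)L\Delta}{KT}+7dL^2\tau^2.$$

**Discussion.** For Algorithm 2, $(1-q)/q=(d+1)/K$. The rate is therefore the dimension-free term $\Delta/(\gamma_xT)$ *plus* a learning cost that does not depend on the stepsize. Without learning, projection onto $K$ random directions *multiplies* that term by $d/K$.

For $K\le d$, every $\gamma_x\in[K/(dL),1/L]$ reaches accuracy $\zeta$ with $O(dL\Delta/\zeta^2)$ values, for small $\tau$. Isotropic sampling has this guarantee when $\gamma_x$ is of order $1/L$. The count is optimal in the regime of Xia and Yuan (2026).

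## 5 Lower Bounds

A *$B$-query method* starts at $x^0=0$ and takes steps (2). In each iteration it makes at most $B$ adaptive queries, the last of which is $\langle g^t,\bar v^t\rangle$. A query returns an exact value $f(x)$ or an exact derivative $\langle\nabla f(x),w\rangle$, at any point and in any direction. Randomness, memory and computation are unrestricted, and $f(x^0)$ and $\nabla f(x^0)$ are given for free. Put $\rho=dL\gamma_x/B$.

**Theorem 5.** *Let $\eta\le1$ and $T\ge d/B$, and fix a $B$-query method.*

*(a) There is an $L$-smooth, $L/3$-strongly convex $f$ with*

$$\frac1T\sum_{t<T}\mathbb EC^t\le\frac{1500}\rho.$$

*(b) If $B\le d/200$, there is an $f$ satisfying Assumptions 1 and 2 with*

$$\frac1T\sum_{t<T}\mathbb E(1-C^t)\ge10^{-6}\min\{1,\rho/200\}^2.$$

Define the optimal alignment by $\mathcal C_T=\sup\inf_f\frac1T\sum_{t<T}\mathbb EC^t$. The supremum is over $B$-query methods, and the infimum is over functions satisfying Assumptions 1 and 2.

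**Corollary 2.** *There are absolute constants $c_1,c_2>0$ such that, for $3\le B\le d/200$, $\eta\le1$ and all sufficiently large $T$,*

$$c_1\min\{\rho,\rho^2\}\le\frac{1-\mathcal C_T}{\mathcal C_T}\le c_2\min\{\rho,\rho^2\}.$$

*Algorithm 2 with $K=B-2$ attains the upper bound.*

**Discussion.** In this range, constant alignment can be sustained exactly when $B=\Omega(dL\gamma_x)$, even if the initial gradient is known. Parfenov et al. remark that a few samples per iteration suffice in practice. At stepsizes of order $1/L$, any proof of such a claim needs assumptions beyond smoothness and strong convexity.

## 6 Conclusion

With exact policy gradients, LDSD needs no prior information: after a logarithmic initial phase it matches gradient descent up to a constant. With finitely many queries, the single parameter $dL\gamma_x/B$ governs the attainable alignment, and a policy with linear memory is optimal up to constants. Our results concern deterministic objectives. They do not cover minibatch noise or the best-of-$K$ selection used in the experiments of Parfenov et al.

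## Appendix A: Missing proofs

### A.1 Exact policy gradients

**Proof of Lemma 1.** Smoothness gives $f(x^{t+1})\le f(x^t)-\gamma_x(1-\eta/2)C^t\|g^t\|^2$. The distance from $g^t$ to the line through $g^{t+1}$ is $\|g^t\|\sin\phi$. This is at most $\|g^{t+1}-g^t\|\le\eta\sqrt{C^t}\|g^t\|$. ∎

**Proof of Lemma 2.** The matrix $\mathbb E\bar v\bar v^\top$ has trace one and commutes with every orthogonal map that fixes $\mu$. It therefore equals $\alpha I+(1-d\alpha)\bar\mu\bar\mu^\top$ for some $\alpha$.

Testing on a unit vector orthogonal to $\mu$ gives $\alpha=\mathbb E[Z^2/(Z^2+W)]$. Here $Z$ is standard normal, and $W$ is an independent noncentral $\chi^2_{d-1}$ variable with noncentrality $R$. The law of $W$ is the Poisson mixture $\chi^2_{d-1+2N}$, so $\alpha=\mathbb E\frac1{d+2N}$ by symmetry. Hence $1-d\alpha=\kappa$, which proves the formula.

For bounded $\varphi$, the Poisson law satisfies

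$$\tfrac{d}{dR}\mathbb E\varphi(N)=\tfrac12\mathbb E[\varphi(N+1)-\varphi(N)],\qquad\mathbb E[2N\varphi(N)]=R\,\mathbb E\varphi(N+1).$$

The second identity gives $\kappa=R\,\mathbb E\frac1{d+2+2N}$. Jensen's inequality, applied to this expression and to the definition of $\kappa$, gives the two bounds. The first identity gives $\kappa'=\mathbb E\frac d{(d+2N)(d+2N+2)}>0$ and $\kappa''<0$. Since $\kappa(0)=0$, it follows that $0\le\omega\le1$. Finally,

$$R\kappa'=\mathbb E\Big[\frac{2Nd}{(d+2N-2)(d+2N)};\,N\ge1\Big]\le\mathbb E\frac d{d+2N}=1-\kappa.$$

Thus $\omega\le(1-\kappa)/\kappa\le(d+2)/R$. ∎

**Proof sketch of Theorem 1.** We compute the policy step exactly and add the rotation of the gradient with the tangent addition formula. For part (b), we also control the change of $\kappa^t$.

**Proof of Theorem 1.** Write $a=\bar g^t$, with the sign chosen so that $c=\langle a,\bar\mu^t\rangle>0$. Put $s=\sin\beta^t$ and $u=s/c$.

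*Step I: the policy update.* Differentiating the formula of Lemma 2 gives

$$\nabla F_a(\mu^t)=\frac{2\kappa^t}{\|\mu^t\|}\Big[\omega\big(c^2-\tfrac1d\big)\bar\mu^t+c(a-c\bar\mu^t)\Big].$$

The two terms are orthogonal, so

$$\frac{R^{t+1}}{R^t}=\Big(1+\theta\omega\big(c^2-\tfrac1d\big)\Big)^2+\theta^2c^2s^2.\tag{4}$$

Moreover, $\mu^{t+1}/\|\mu^t\|=Y\bar\mu^t+\theta ca$, where $Y=1-\theta\big((1-\omega)c^2+\omega/d\big)\in[0,1]$. The angle $\beta'$ between $\mu^{t+1}$ and $a$ therefore satisfies

$$\tan\beta'=\frac Y{Y+\theta}\,u\le\frac u{1+\theta}.\tag{5}$$

*Step II: the rotation.* With $\phi$ from Lemma 1, we have $\beta^{t+1}\le\beta'+\phi$. If $u\tan\phi<1+\theta$, then $\beta'+\phi<\pi/2$ and

$$\tan\beta^{t+1}\le\frac{u+(1+\theta)\tan\phi}{1+\theta-u\tan\phi}.\tag{6}$$

We always have $\tan\phi\le\eta/\sqrt{1-\eta^2}$. Under the hypothesis of (a), $\sin\phi\le hc\le c$. Hence $\cos\phi\ge s$ and $u\tan\phi\le h$. Substituting both bounds into (6) proves (a).

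*Step III: the reward.* Under the hypothesis of (b), $\eta\le1/14$, so $\tan\phi\le\frac76\eta\le\theta cs/6$. By (6),

$$\tan\beta^{t+1}\le u\,\frac{6+2\theta c^2}{6+5\theta+\theta c^2}\le u\,\frac{3+\theta}{3+3\theta}\le\lambda u,\qquad\lambda:=1-\frac\theta3.$$

With $c_+=\cos\beta^{t+1}$, this gives

$$c_+^2-c^2\ge\frac{(1-\lambda^2)c^2s^2}{c^2+\lambda^2s^2}\ge\tfrac59\theta c^2s^2.$$

By Lemma 2,

$$A^{t+1}-A^t=\kappa^{t+1}(c_+^2-c^2)+(\kappa^{t+1}-\kappa^t)\big(c^2-\tfrac1d\big).$$

Since $\kappa$ is increasing and concave with $\kappa(0)=0$, the ratio $\kappa^{t+1}/\kappa^t$ lies between $1$ and $R^{t+1}/R^t$. Put $X=\kappa^t\theta c^2s^2$ and use (4) in three cases.

- If $c^2\ge1/d$, then $R^{t+1}\ge R^t$, and the increment is at least $\frac59X$.
- If $c^2<1/d$ and $R^{t+1}\le R^t$, the second term is nonnegative and $R^{t+1}/R^t\ge(1-1/d)^2\ge\frac14$. The increment is at least $\frac5{36}X$.
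- If $c^2<1/d$ and $R^{t+1}>R^t$, then $R^{t+1}/R^t\le1+\theta^2c^2s^2$. The increment is at least $(\frac59-\frac1d)X\ge\frac1{18}X$.

The quantity $X/18$ equals the increment claimed in (b). ∎

**Proof of Theorem 2.** Put $u_t=\tan\beta^t$, $c_t=\cos\beta^t$, $r_t=\sqrt{R^t}$ and $U=4\eta\nu^{-3/2}$. Write $v^t=\varepsilon(r_t\bar\mu^t+z)$ with $z$ standard normal. Let $\mathcal E_t$ be the event

$$|\langle\bar g^t,z\rangle|\le\nu r_tc_t/10,\qquad\langle\bar\mu^t,z\rangle\ge-\nu r_t/10,\qquad\|z\|\le r_t.$$

On this event,

$$0.45\,c_t\le\sqrt{C^t}\le\frac{1+\nu/10}{1-\nu/10}\,c_t\le(1+\nu/4)c_t.\tag{7}$$

We show by induction that on $\mathcal E_0\cap\dots\cap\mathcal E_{t-1}$,

$$R^t\ge R^0,\qquad u_t\le(1+\nu/2)^{-t}u_0+U.\tag{8}$$

Suppose (8) holds at time $t$. Then $\theta=\kappa^t\ge1-2d/R^0\ge1-\nu/4$. Also $c_t^{-2}=1+u_t^2\le33\nu^{-3}+2u_0^2/(1+\nu t)$. Bounding this sum by twice its larger term and using (3), we get

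$$y_t:=\frac{\nu^2R^tc_t^2}{200}\ge\min\Big\{\log\frac{4T}p,\ (t+1)\log\frac8p\Big\}.\tag{9}$$

In particular, $R^tc_t^2\ge200$.

If $c_t^2\ge1/d$, then $R^{t+1}\ge R^t$ by (4). Otherwise $\sin^2\beta^t\ge1/2$, and (4) with $\omega/d\le2/R^t$ gives

$$R^{t+1}/R^t\ge1+\theta\big(\theta c_t^2/2-4/R^t\big)\ge1.$$

On $\mathcal E_t$, inequality (7) lets us apply Theorem 1(a) with $h=1-3\nu/4$. Since $1-\eta^2\ge\nu$, we obtain $u_{t+1}\le(u_t+\nu U/2)/(1+\nu/2)$. This completes the induction.

It remains to bound the failure probability. We use the Gaussian bounds $\Pr(Z>x)\le\frac12e^{-x^2/2}$ and $\Pr(\|z\|>\sqrt d+x)\le e^{-x^2/2}$ for $x\ge0$. Whenever (8) holds, $R^t\ge8d$, and so

$$\Pr(\mathcal E_t^c\mid\mathcal F^{t-1})\le e^{-y_t}+\tfrac12e^{-y_t}+e^{-R^t/5}\le2e^{-y_t}.$$

By (9), a first failure occurs before time $T$ with probability at most

$$2\sum_{t<T}\Big(\frac p{4T}+(p/8)^{t+1}\Big)\le\frac p2+\frac{2p}7<p.$$

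Outside this event, (7) and (8) give the claim. ∎

**Proof of Corollary 1.** (a) We have $\log(1+\nu/2)\ge\nu/3$. On the event of Theorem 2, every $t_0\le t<T$ therefore has $\tan\beta^t\le5\nu^{-3/2}$, and hence $C^t\ge\nu^3/130$. Now sum Lemma 1.

For a random start, $\cos\beta^0$ is distributed as the absolute value of one coordinate of a uniform unit vector. For $d\ge3$, that coordinate has density at most $\sqrt{d/(2\pi)}$, so $\Pr(\cos\beta^0<p/\sqrt d)\le p$. For $d=2$, this probability is $\frac2\pi\arcsin(p/\sqrt2)\le p$.

(b) Suppose $\tan\beta^t\le1$ and $R^t\ge3(d+2)$. Then $\theta=\kappa^t\ge3/4$, and (4) gives $R^{t+1}\ge R^t$ because $\cos^2\beta^t\ge1/d$. Further, $\tan\phi\le1/\sqrt{15}\le3/11\le\theta/(2+\theta)$, so (6) gives $\tan\beta^{t+1}\le1$. By induction, $A^t\ge\kappa^t\cos^2\beta^t\ge3/8$ for all $t$. Take expectations in Lemma 1 and sum. ∎

**Proof of Proposition 1.** (a) By Lemma 2, $A^t\le1/d+\kappa^t\le(1+R^t)/d$.

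(b) Take $0<b<\min\{1,\eta-1\}$ and $f(x)=x^\top Hx/2$, where $H=\gamma_x^{-1}\big(I+b(e_1e_2^\top+e_2e_1^\top)\big)$. Then $0\prec H\preceq LI$. Start from $x^0=H^{-1}e_1$ and $\mu^0=e_1$. The gradient formula in Step I shows that $\mu^1$ is a multiple of $e_1$ with norm at least one. As $\varepsilon\to0$, we have $\kappa^1\to1$ and $g^1\to e_1-\gamma_xHe_1=-be_2$ in probability. Lemma 2 gives $A^1\to0$.

(c) The gradient does not rotate, so $\beta^{t+1}=\beta'$. If $c^2\le1/2$, then $Y\ge1/2$, and the identity in (5) gives the claim. ∎

### A.2 Finitely many queries

We treat both oracles together by assuming $|\partial(x,w)-\langle\nabla f(x),w\rangle|\le\delta$ for unit $w$. The exact oracle has $\delta=0$, and the finite difference has $\delta=L\tau/2$. Put

$$G_t=\|g^t\|^2,\qquad P_t=\langle g^t,\bar v^t\rangle^2,\qquad Q_t=\langle g^t,\bar v^{t-1}\rangle^2.$$

**Lemma 3.** *If $\delta=0$, then*

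$$\mathbb E[G_t-P_t\mid\mathcal F^{t-1}]\le(1-q)(G_t-Q_t).\tag{10}$$

*For any $\delta$, the left side is at most $(1-q/2)(G_t-Q_t)+11qd\delta^2$.*

*Proof.* Condition on $\mathcal F^{t-1}$ and let $e=g^t-\mu^t$, so that $\|e\|^2\le G_t-Q_t+\delta^2$. Write $v^t-\mu^t=q\hat e+w$, where

$$\hat e=\frac1K\sum_k\langle e,z_k\rangle z_k,\qquad w=\frac qK\sum_k\xi_kz_k,\qquad|\xi_k|\le\delta\|z_k\|.$$

The pairs $(\xi_k,z_k)$ are i.i.d. Gaussian moments give $\mathbb E\hat e=e$ and $\mathbb E\|\hat e\|^2=\frac{d+K+1}K\|e\|^2=\|e\|^2/q$. Hence $\mathbb E\|e-q\hat e\|^2=(1-q)\|e\|^2$. The quantity $G_t-P_t$ is the squared distance from $g^t$ to a line containing $v^t$, so $G_t-P_t\le\|g^t-v^t\|^2$. This proves (10).

For general $\delta$, testing against unit vectors gives $\|\mathbb E\xi_kz_k\|\le\sqrt d\,\delta$. Therefore

$$\|\mathbb Ew\|\le q\sqrt d\,\delta,\qquad\mathbb E\|w\|^2\le\frac{q^2\delta^2}K\big(d(d+2)+(K-1)d\big)=qd\delta^2.$$

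Expanding the square and applying Cauchy–Schwarz to both cross terms yields

$$\mathbb E\|g^t-v^t\|^2\le(1-q)\|e\|^2+4q\sqrt d\,\delta\|e\|+qd\delta^2\le(1-q/2)\|e\|^2+9qd\delta^2.$$

Finally, insert the bound on $\|e\|^2$ and use $1/q\le d+2\le2d$. ∎

The next lemma is the key to the non-convex rate. Its potential gives credit for the decrease that is still available along the previous direction.

**Lemma 4.** *Let $\eta\le1$ and $\Phi_t=2L(f(x^t)-f(x^*))-Q_t$. Then $\Phi_t\ge0$ and $\Phi_{t+1}\le\Phi_t-(P_t-Q_t)+\delta^2$. Moreover,*

$$\sum_{t<T}(P_t-Q_t)\le2L\Delta+T\delta^2,\qquad\sum_{t<T}P_t\le\frac{2\Delta}{\gamma_x}+T\delta^2.\tag{11}$$

*Proof.* Nonnegativity follows from $Q_t\le G_t\le2L(f(x^t)-f(x^*))$. Put

$$a=\langle g^t,\bar v^t\rangle,\qquad\hat a=\partial(x^t,\bar v^t),\qquad a_+=\langle g^{t+1},\bar v^t\rangle,\qquad b=\eta\hat a.$$

Smoothness gives $|a_+-a|\le|b|$ and

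$$2L\big(f(x^{t+1})-f(x^t)\big)\le(a-b)^2-a^2.$$

We claim that $(a-b)^2\le a_+^2+\delta^2$. By symmetry, assume $a\ge0$. If $0\le b\le a$, then $a_+\ge a-b\ge0$. Otherwise $b$ lies between $a$ and $\hat a$, so $|a-b|\le\delta$. This proves the claim.

Since $a^2=P_t$ and $a_+^2=Q_{t+1}$, the recursion for $\Phi_t$ follows. Summing it gives the first bound in (11). The second follows by summing

$$f(x^{t+1})-f(x^t)\le\gamma_x\big(-a\hat a+\hat a^2/2\big)\le\tfrac{\gamma_x}2(\delta^2-P_t).\qquad∎$$

**Proof of Theorem 3.** (a) Let $D^t=Q_t/G_t$, with $D^t=1$ if $g^t=0$. Then (10) reads $\mathbb E[1-C^t\mid\mathcal F^{t-1}]\le(1-q)(1-D^t)$. We claim that

$$D^{t+1}\ge(1-\eta)^2C^t,\qquad\sqrt{1-D^{t+1}}\le\sqrt{1-C^t}+\eta.\tag{12}$$

Both are trivial if $g^{t+1}=0$. Otherwise, let $\alpha$ be the angle between $\bar v^t$ and $g^t$. By Lemma 1, $\sin\phi\le\eta\cos\alpha$, so the angle between $\bar v^t$ and $g^{t+1}$ is at most $\alpha+\phi\le\pi/2$. The second inequality follows from $\sin(\alpha+\phi)\le\sin\alpha+\eta$. For the first,

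$$\cos(\alpha+\phi)\ge\cos\alpha\Big(\sqrt{1-\eta^2\cos^2\alpha}-\eta\sin\alpha\Big)\ge(1-\eta)\cos\alpha,$$

because $1-\eta^2\cos^2\alpha-(1-\eta+\eta\sin\alpha)^2=2\eta(1-\eta)(1-\sin\alpha)\ge0$.

Thus $\mathbb EC^0\ge q$ and $\mathbb EC^{t+1}\ge q+\lambda\,\mathbb EC^t$, where $\lambda=(1-q)(1-\eta)^2$. Unrolling, with $\lambda\le1-q$ and $1-\lambda\le q+2\eta$, gives the first bound.

Next let $\sigma_t=\sqrt{1-\mathbb EC^t}$, so that $\sigma_0\le\sqrt{1-q}$. Minkowski's inequality and (12) give $\sigma_{t+1}\le\sqrt{1-q}\,(\sigma_t+\eta)$. Unrolling, with $1-\sqrt{1-q}\ge q/2$, gives the second bound.

(b) Rearranging (10) gives $q\,\mathbb E(G_t-P_t)\le(1-q)\mathbb E(P_t-Q_t)$. Sum over $t$ and apply both bounds of (11) with $\delta=0$.

The argument uses only (2) and (10). History-PRGF takes steps (2) and satisfies (10) with equality for $q=K/(d-1)$ (Cheng et al., 2021, Lemma 2). ∎

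**Proof of Theorem 4.** Lemma 3 gives

$$\tfrac q2\,\mathbb E(G_t-P_t)\le(1-\tfrac q2)\mathbb E(P_t-Q_t)+11qd\delta^2.$$

By (11) and $1/q\le2d$, we get $\sum_{t<T}\mathbb E(G_t-P_t)\le4L\Delta/q+26dT\delta^2$. Add the bound on $\sum_tP_t$ and use $27d\delta^2\le7dL^2\tau^2$. ∎

### A.3 Lower bounds

In both parts we draw $f$ at random, independently of the method's random seed, and bound the expectation. Some fixed $f$ then satisfies the same bound. In each construction, $f(0)$ and $\nabla f(0)$ are deterministic and reveal nothing.

We use a standard fact about *adaptive linear measurements*. Let $\xi$ be rotation invariant. Let $w_1,w_2,\dots$ be orthonormal, with each $w_i$ determined by the values $\langle w_l,\xi\rangle$, $l<i$. Then $(\langle w_i,\xi\rangle)_i$ is distributed as the coordinates of $\xi$ in a fixed basis. This follows by induction, because the unmeasured component remains conditionally rotation invariant. Gram–Schmidt reduces general measurements to this case. We need two consequences.

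- **(M1)** If $\xi$ is uniform on the unit sphere of $\mathbb R^d$, its projection onto the span of at most $k$ adaptively measured vectors has mean squared norm at most $k/d$.
- **(M2)** If $\xi$ is standard Gaussian, its component orthogonal to the measured vectors is conditionally standard Gaussian on that subspace.

**Proof of Theorem 5(a).** If $d<8$, then $\rho<8$ and the claim is trivial. Assume $d\ge8$.

*Step I: the function.* Let $u_1,u_2,\dots$ be independent uniform unit vectors. Put $\lambda_j=120^{-j}$, $o_0=e_1$ and $o_j=o_{j-1}+\lambda_ju_j$. Let $\chi(r)$ equal $1$ on $[0,1]$, $\cos^2(\pi(r-1)/2)$ on $[1,2]$, and $0$ afterwards. Define

$$\chi_j(x)=\chi\Big(\frac{\|x-o_{j-1}\|}{30\lambda_j}\Big),$$

$$\ell_j(x)=\tfrac12\|x-o_j\|^2-\tfrac12\|x-o_{j-1}\|^2=\tfrac12\lambda_j^2-\lambda_j\langle x-o_{j-1},u_j\rangle,$$

$$H(x)=\tfrac12\|x-o_0\|^2+\sum_{j\ge1}\chi_j(x)\ell_j(x),\qquad f=\tfrac{2L}3H.$$

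The $j$-th term and its gradient vanish outside the open ball $\Omega_j$ with center $o_{j-1}$ and radius $60\lambda_j=\lambda_{j-1}/2$. We have $0\notin\Omega_1$, and $\chi_j=1$ on $\Omega_{j+1}$. The balls are therefore nested, and the sum telescopes:

$$H(x)=\tfrac12\|x-o_{j-1}\|^2+\chi_j(x)\ell_j(x)\quad\text{on }\Omega_j\setminus\Omega_{j+1}.\tag{13}$$

The gradients of the two sides agree there as well. Almost everywhere on $\Omega_j$,

$$|\ell_j|\le61\lambda_j^2,\qquad\|\nabla\ell_j\|=\lambda_j,\qquad\|\nabla\chi_j\|\le\frac2{30\lambda_j},\qquad\|\nabla^2\chi_j\|\le\frac5{(30\lambda_j)^2}.$$

Hence $\|\nabla^2(\chi_j\ell_j)\|\le\frac{305}{900}+\frac4{30}<\frac12$. At most one cutoff is in transition at any point, so every partial sum of $H$ is $\frac32$-smooth and $\frac12$-strongly convex. The series and its gradient converge uniformly, so $H$ has the same properties.

The $k$-th partial sum has minimum $0$ at $o_k$. Thus $H$ has minimum $0$ at $x^*=\lim o_k$, and $\|x^*-o_k\|\le\lambda_k/119$.

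*Step II: alignment forces depth.* Append $x^T$ as a last query, so that there are at most $n=2BT$ queries. Let $J$ be the number of balls $\Omega_j$ that contain a query. If $J<\infty$, then $x^T\notin\Omega_{J+1}$, and

$$H(x^T)\ge\tfrac14\big(\tfrac12-\tfrac1{119}\big)^2\lambda_J^2\ge\lambda_J^2/20.$$

Strong convexity gives $\|\nabla f\|^2\ge\frac{2L}3f$, so Lemma 1 yields $f(x^{t+1})\le(1-\eta C^t/3)f(x^t)$. Since $H(0)=1/2$,

$$\frac\eta3\sum_{t<T}C^t\le\log10+2J\log120\le3+10J.\tag{14}$$

*Step III: depth costs queries.* Let $m=\lfloor d/8\rfloor\ge d/16$, and let $i_j$ be the index of the first query in $\Omega_j$, with $i_j=\infty$ if there is none. Call level $j$ *quick* if $i_j<\infty$ and $i_{j+1}<i_j+m$.

Condition on the seed and on $u_1,\dots,u_{j-1}$. These determine $\Omega_j$ and all replies outside it, and hence they determine $i_j$. The vector $u_j$ remains uniform.

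Consider a query from index $i_j$ onward, at a point $x$ and in a direction $w$ (take $w=0$ for a value query). The two measurements $\langle x-o_{j-1},u_j\rangle$ and $\langle w,u_j\rangle$ determine whether $x\in\Omega_{j+1}$. If it is not, they also determine the reply, by (13). We can therefore simulate $m$ queries, stopping on entry to $\Omega_{j+1}$, with at most $2m$ measurements of $u_j$.

On entry, $(x-o_{j-1})/\lambda_j$ lies in the measured span and within distance $1/2$ of $u_j$. The projection of $u_j$ onto that span then has squared norm above $3/4$. By (M1) and Markov's inequality, this has conditional probability at most $\frac{2m/d}{3/4}\le\frac13$. Thus $\Pr(j\text{ is quick})\le\frac13\Pr(J\ge j)$.

At most $n/m$ levels $j<J$ are not quick. For every $k$, it follows that

$$\mathbb E\min\{J,k\}\le1+\frac nm+\frac13\mathbb E\min\{J,k\}.$$

Letting $k\to\infty$ gives $\mathbb EJ\le\frac32+48BT/d$. By (14) and $BT\ge d$,

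$$\frac1T\sum_{t<T}\mathbb EC^t\le\frac3{\eta T}\Big(18+\frac{480BT}d\Big)\le\frac{1500}\rho.\qquad∎$$

**Proof of Theorem 5(b).** Write $x=(s,y)\in\mathbb R\times\mathbb R^m$, where now $m=d-1\ge199$. Put

$$h=\min\Big\{\frac1L,\frac{\gamma_xd}{200B}\Big\},\qquad S=2\gamma_xT,\qquad J=\lceil S/h\rceil.$$

Then $h\ge\gamma_x$ and $Lh=\min\{1,\rho/200\}$.

*Step I: the function.* For $1\le j\le J$ and $1\le i\le m$, draw independent standard Gaussian pairs $(\xi_{ji},\xi'_{ji})$, each conditioned to have norm at most $3$. Let $\xi_j\in\mathbb R^{2m}$ collect the pairs with index $j$, and define

$$V_j(y)=\frac1m\sum_{i=1}^m\big(\xi_{ji}\sin(\sqrt m\,y_i)+\xi'_{ji}\cos(\sqrt m\,y_i)\big).$$

Then $|V_j|$, $\|\nabla V_j\|$ and $\|\nabla^2V_j\|$ are at most $3$. Also $\nabla V_j(y)=M(y)\xi_j/\sqrt m$, where $M(y)\in\mathbb R^{m\times2m}$ has orthonormal rows.

Let $\psi(s)=\cos^2(\pi s/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. Set

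$$W(s,y)=\sum_{j=1}^J\psi(s-j)V_j(y),\qquad f(x)=-s+\frac L4(s-S)_+^2+\frac{Lh^2}{80}W(x/h).$$

At any point, at most two weights $\psi(s-j)$ are nonzero, and their sum is at most one. Therefore $|W|\le3$ and $\|\nabla W\|\le3\sqrt{\pi^2+1}<10$. Almost everywhere, $\|\nabla^2W\|\le3\pi^2+3\pi<40$.

It follows that $f$ is $L$-smooth. It has a minimizer because it is periodic in $y$ and coercive in $s$. Also $f(0)=0$ and $\nabla f(0)=-e_1$. On $\{s\le S\}$,

$$|f(x)+s|\le\frac{3h}{80},\qquad\frac78\le\|\nabla f(x)\|\le\frac98.\tag{15}$$

By induction, each step has length at most $9\gamma_x/8$, and all iterates stay in this region.

*Step II: time spent in a cell.* Cell $0$ is $\{s<h/2\}$. For $1\le j\le J$, cell $j$ is $\{j-\frac12\le s/h<j+\frac12\}$, and slab $j$ is the larger set $\{|s/h-j|<1\}$.

The values $f(x^t)$ are nonincreasing and nonpositive. By (15), the values of the iterates in any one cell lie in an interval of length $1.075h$. An iteration with $C^t\ge1/2$ decreases $f$ by at least $49\gamma_x/256$. The number of such iterations that start in a given cell is therefore at most

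$$1+\frac{6h}{\gamma_x}\le\frac{7h}{\gamma_x}\le\frac{7d}{200B}.\tag{16}$$

*Step III: few queries leave a misalignment.* Call cell $j\ge1$ *heavy* if slab $j$ receives more than $m/2$ queries. Call it *exceptional* if one of the first $\lfloor m/2\rfloor$ queries in slab $j$ is a derivative query $(x,w)$ with $x$ in cell $j$ and

$$\operatorname{dist}^2(\nabla f(x),\mathbb Rw)<(Lh)^2/204800.\tag{17}$$

To bound the probability of being exceptional, fix the seed and all $\xi_l$ with $l\ne j$. First let $\xi_j$ be an *unconditioned* standard Gaussian vector. Replies outside slab $j$ do not depend on $\xi_j$. Each reply inside it is one linear measurement of $\xi_j$ plus a known constant.

Consider the $k$-th query in the slab, where $k\le m/2$, and condition on the earlier replies. Suppose it is a derivative query $(x,w)$ with $x$ in cell $j$. Let $E$ be the space of $e\in\mathbb R^m$ such that $(0,e)\perp w$ and $M(y/h)^\top e$ is orthogonal to the $k-1$ measured vectors. Then $\dim E\ge m-k\ge m/2$, and

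$$\operatorname{dist}(\nabla f(x),\mathbb Rw)\ge\|\Pi_E\nabla_yf(x)\|,$$

where $\Pi_E$ is the orthogonal projector onto $E$.

By (M2), $\Pi_E\nabla_yf(x)=\sigma(b+Z)$, where $b\in E$ is fixed and $Z$ is standard Gaussian on $E$. Since $\psi(s/h-j)\ge1/2$ in cell $j$, we have $\sigma\ge Lh/(160\sqrt m)$. So (17) implies $\|b+Z\|^2<m/8$. A Gaussian integral gives $\mathbb Ee^{-3\|b+Z\|^2/2}\le4^{-\dim E/2}$ for every $b$. Hence (17) has probability at most

$$e^{3m/16}\,4^{-m/4}\le e^{-0.159m}.$$

Conditioning all $m$ pairs to have norm at most $3$ multiplies probabilities by at most $(1-e^{-9/2})^{-m}\le e^{0.012m}$. By a union bound over $k$, cell $j$ is exceptional with probability at most $\frac m2e^{-0.147m}<10^{-3}$.

*Step IV: counting.* We use (16) to count the iterations with $C^t\ge1/2$ that start in three kinds of cells.

- Cell $0$ accounts for at most $0.035T$ of them, because $T\ge d/B$.
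- Every query lies in at most two slabs, so at most $4BT/m$ cells are heavy. They account for at most $0.14\,Td/m\le0.141T$.
- Exceptional cells account for at most $10^{-3}J\cdot7h/\gamma_x\le0.015T$ in expectation.

At least $0.8T$ iterations remain in expectation. Each of them either has $C^t<1/2$ or starts in a cell $j\ge1$ that is neither heavy nor exceptional. In the latter case, the query $(x^t,\bar v^t)$ does not satisfy (17). By (15), both cases give

$$1-C^t\ge\frac{64}{81}\cdot\frac{(Lh)^2}{204800}=\frac{(Lh)^2}{259200}.$$

Since $0.8/259200>10^{-6}$, the claim follows. ∎

**Proof of Corollary 2.** If $\rho\ge3000$, Theorem 5(a) gives $(1-\mathcal C_T)/\mathcal C_T\ge\rho/3000$. If $\rho<3000$, Theorem 5(b) bounds this ratio below by $10^{-6}(\rho/3000)^2$.

Conversely, Algorithm 2 with $K=B-2$ is a $B$-query method with $\varrho=2\eta(d+B-1)/(B-2)\le12\rho$. The bounds of Theorem 3(a) are uniform in $f$, so $\liminf_T\mathcal C_T\ge\max\{1/(1+\varrho),\,1-\varrho^2\}$. Hence

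$$\limsup_{T\to\infty}\frac{1-\mathcal C_T}{\mathcal C_T}\le\min\{\varrho,\varrho^2(1+\varrho)\}\le2\min\{\varrho,\varrho^2\}\le288\min\{\rho,\rho^2\}.\qquad∎$$
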